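\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\THK}{\mathrm{THK}}
\newcommand{\Cfull}{\widehat{C}^{\mathrm{full}}}
\newcommand{\Cupp}{\widetilde{C}^{\mathrm{up}}}
\newcommand{\Clow}{\widetilde{C}^{\mathrm{lo}}}

\title{A deterministic proof of the thickness bound for\\
approximate full-conformal multi-task regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

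\begin{abstract}
In multi-task kernel regression, the full-conformal prediction-region is
usually out of computational reach, but algorithmic stability provides a
computable region that contains it. The excess volume of this region is called
its thickness. Razafindrakoto, Celisse and Lacaille bounded the thickness with
high probability by analysing the estimation error of the predictor. This note
gives a short proof of their theorem, with the same constants, that uses no
probability. The excess lies both in a thin ellipsoidal shell and in the
bounded output space, and the divergence theorem bounds the volume of such an
intersection whatever the centre and radius of the shell. The resulting bound
is sharper, holds for every sample, and dispenses with four of the nine
original assumptions.
\end{abstract}

\section{Introduction}

Multi-task regression predicts $p$ related outputs at once, for instance by
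minimizing a regularized empirical risk over a Reproducing Kernel Hilbert Space
(RKHS) of vector-valued functions \citep{MP05}. Full-conformal prediction
(\textbf{FullCP}) turns such a predictor into a region with guaranteed coverage
\citep{VGS05}, at the cost of one training run per candidate output.
\citet{N22} and \citet{LZ25} used algorithmic stability to enclose the
\textbf{FullCP}-region in a region that needs a single run. For one task,
\citet{RCLa} bounded the volume added by this enclosure, which they named the
\emph{thickness}.

For several tasks, the corresponding bound is the main theorem of
\citet[Theorem~35]{RCLb}, whose proof is the only one we know of. They place
the added set in a thin ellipsoidal shell and bound the volume of the whole
shell. When $p\geq2$, this volume depends on the radius of the shell, which is a
random quantile of the residuals. Most of their Appendix~D serves to control
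that radius. It introduces two population minimizers, compares two
regularization levels, bounds a Rademacher complexity by the vector-contraction
inequality of \citet{M16}, and combines a localization argument of \citet{B24}
with McDiarmid's inequality.

We show that the radius need not be controlled. The prediction-regions are by
definition subsets of the output space, which the theorem assumes to be bounded.
The part of a shell of width $w$ that lies in a ball has volume at most $w$
times the surface area of the ball, however large the shell is. This fact, which
takes a few lines to prove, replaces the entire statistical analysis. The
stability and sandwiching steps and the final use of Stirling's formula follow
\citet{RCLb}, and are proved again here.

\medskip

This note thus contributes (1) a short, self-contained proof of their theorem,
and (2) a sharper bound that requires no assumption on the law of the data.

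Section~\ref{sec.framework} defines the predictor and the
\textbf{FullCP}-region. Section~\ref{sec.approx} recalls the approximation and
confines its error to a shell. Section~\ref{sec.thickness} derives the bounds on
the thickness. The appendices collect the proofs.

\section{Statistical framework}
\label{sec.framework}

The setting is that of \citet[Section~4]{RCLb}, with lighter notation.
Section~\ref{sec.rkhs} describes the predictor, and Section~\ref{sec.cp} the
region built from it.

\subsection{Multi-task regression in an RKHS}
\label{sec.rkhs}

Let $\cX\subset\R^d$ and $\cY\subset\R^p$. Fix a sample $D$ of $n$ points
$(X_i,Y_i)\in\cX\times\cY$ and a test input $X_{n+1}\in\cX$. For $y\in\cY$,
write $D^y$ for $D$ with $(X_{n+1},y)$ appended. Let $\cH$ be an RKHS of
functions $\cX\to\R^p$ with matrix-valued kernel $K$, so that
$\langle v,f(x)\rangle=\langle K(\cdot,x)v,f\rangle_{\cH}$. For a symmetric
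matrix $A$, taking $v=Au$ with $\|u\|=1$ and applying the Cauchy--Schwarz
inequality gives
\begin{equation}
\label{eq.eval}
\|Af(x)\|\leq\|AK(x,x)A\|_{\op}^{1/2}\,\|f\|_{\cH}.
\end{equation}

\begin{assumption}
The loss $\ell:\cY\times\R^p\to\R$ satisfies, for some $\rho_p>0$ and all
$y\in\cY$,
\begin{align}
&\ell(y,\cdot)\text{ is convex},\tag{ConvL}\label{a.conv}\\
&\ell(y,\cdot)\text{ is $\rho_p$-Lipschitz for the Euclidean norm}.
\tag{LipL}\label{a.lip}
\end{align}
\end{assumption}

\begin{definition}[Predictors]
\label{def.pred}
Fix $\lambda>0$ and set
\[
F(f):=\sum_{i=1}^n\ell(Y_i,f(X_i))+\lambda(n+1)\|f\|_{\cH}^2 .
\]
Let $\hat f$ minimize $F$ over $\cH$. For $y\in\cY$, let $\hat f_y$ minimize
$F(f)+\ell(y,f(X_{n+1}))$ over $\cH$.
\end{definition}

Both objectives are continuous and strongly convex, so each has a unique
minimizer. Dividing them by $n$ and $n+1$ identifies $\hat f$ and $\hat f_y$
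with the predictors $\hat f_{\lambda^+;D}$ and $\hat f_{\lambda;D^y}$ of
\citet{RCLb}, where $\lambda^+=\lambda(n+1)/n$.

\subsection{Conformal prediction}
\label{sec.cp}

Fix a level $\alpha\in[\frac1{n+1},1)$ and a symmetric positive definite
$p\times p$ matrix $\Gamma$, the known inter-task covariance-matrix.

\begin{definition}[Scores and \textbf{FullCP}-region]
The Mahalanobis scores of the two predictors are
\[
S(x,u):=\|\Gamma^{-1/2}(u-\hat f(x))\|,\qquad
S_y(x,u):=\|\Gamma^{-1/2}(u-\hat f_y(x))\|,
\]
and the \textbf{FullCP}-region is
\[
\Cfull:=\bigl\{y\in\cY:\
1+\#\{i\leq n: S_y(X_i,Y_i)\geq S_y(X_{n+1},y)\}>\alpha(n+1)\bigr\}.
\]
\end{definition}

For exchangeable data, this region contains $Y_{n+1}$ with probability at least
$1-\alpha$ \citep{VGS05}. That guarantee motivates the definition but is not
used below.

\section{Approximate full-conformal prediction}
\label{sec.approx}

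Section~\ref{sec.scheme} recalls two computable approximations of $\Cfull$.
Section~\ref{sec.stability} shows that they enclose $\Cfull$ and differ only
within a thin shell.

\subsection{Approximation scheme}
\label{sec.scheme}

The scheme replaces $S_y$ by $S$, with a margin of
\[
\widehat\tau(x):=\|\Gamma^{-1/2}K(x,x)\Gamma^{-1/2}\|_{\op}^{1/2}\,
\frac{\rho_p\|K(X_{n+1},X_{n+1})\|_{\op}^{1/2}}{2\lambda(n+1)} .
\]
Abbreviate $s_i:=S(X_i,Y_i)$, $s(y):=S(X_{n+1},y)$ and
$\tau_i:=\widehat\tau(X_i)$.

\begin{definition}[\textbf{StableCP}-regions and thickness]
\label{def.stable}
The upper and lower \textbf{StableCP}-regions are
\begin{align*}
\Cupp&:=\bigl\{y\in\cY:\
1+\#\{i\leq n: s_i+\tau_i\geq s(y)-\tau_{n+1}\}>\alpha(n+1)\bigr\},\\
\Clow&:=\bigl\{y\in\cY:\
1+\#\{i\leq n: s_i-\tau_i\geq s(y)+\tau_{n+1}\}>\alpha(n+1)\bigr\}.
\end{align*}
The thickness is $\THK:=\cV(\Cupp\setminus\Cfull)$, where $\cV$ is Lebesgue
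(outer) measure on $\R^p$.
\end{definition}

These are the definitions of \citet[Sections~4.2 and~4.3]{RCLb}, including the
requirement $y\in\cY$. There the thickness is written
$\THK^\Gamma_{\lambda;\alpha}(X_{n+1})$.

\subsection{Algorithmic stability-bounds}
\label{sec.stability}

The first lemma shows that the margin $\widehat\tau$ is large enough.

\begin{lemma}[Sandwiching]
\label{lm.sandwich}
Under \eqref{a.conv} and \eqref{a.lip}, one has
$\Clow\subseteq\Cfull\subseteq\Cupp$.
\end{lemma}

Appendix~\ref{proof.sandwich} gives the proof. It is the stability argument of
\citet{BE02}, which was extended to vector outputs by \citet{AK13} and applied
in this form by \citet[Lemmas~14, 18 and~20]{RCLb}.

\medskip

For a bounded kernel the margin is also small, so the two approximations are
close.

\begin{assumption}
For some $\kappa>0$ and all $x\in\cX$,
\begin{equation}
\|\Gamma^{-1/2}K(x,x)\Gamma^{-1/2}\|_{\op}\leq\kappa^2.
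\tag{BdK}\label{a.ker}
\end{equation}
\end{assumption}

\begin{lemma}[Thin shell]
\label{lm.thin}
Under \eqref{a.conv}, \eqref{a.lip} and \eqref{a.ker}, there is an $r\geq0$ such
that
\[
\Cupp\setminus\Clow\subseteq\{y\in\cY: r\leq s(y)\leq r+w\},
\qquad\text{where}\quad
w:=\frac{2\rho_p\kappa^2\|\Gamma\|_{\op}^{1/2}}{\lambda(n+1)}.
\]
\end{lemma}

Appendix~\ref{proof.thin} gives the proof. The same width appears in the proof
of \citet[Lemma~33]{RCLb}, where the radius is identified through an order
statistic. Here the value of $r$ will play no role.

\section{Finite-sample upper-bounds on the thickness}
\label{sec.thickness}

Section~\ref{sec.deterministic} bounds the thickness for an arbitrary sample,
and Section~\ref{sec.dimension} deduces the theorem of \citet{RCLb}.
Section~\ref{sec.outside} is a complement on which neither result depends.

\subsection{A deterministic upper-bound}
\label{sec.deterministic}

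\begin{assumption}
For some $C_{\cY}(p)>0$ and all $y\in\cY$,
\begin{equation}
\|\Gamma^{-1/2}y\|\leq C_{\cY}(p).
\tag{BdY}\label{a.y}
\end{equation}
\end{assumption}

In the coordinates $z=\Gamma^{-1/2}y$, the set $\Cupp\setminus\Clow$ now lies in
the intersection of a spherical shell with a fixed ball. The next lemma measures
such intersections. Write $\omega_p:=\pi^{p/2}/(p/2)!$ for the volume of the
unit ball of $\R^p$, where $x!$ is Euler's gamma function at $x+1$.

\begin{lemma}[Volume of a shell inside a ball]
\label{lm.volume}
Let $B\subset\R^p$ be a closed Euclidean ball of radius $R>0$. For all
$c\in\R^p$, $r\geq0$ and $w>0$,
\[
\cV\bigl(\{z\in B: r\leq\|z-c\|\leq r+w\}\bigr)\leq w\,p\,\omega_pR^{p-1}.
\]
\end{lemma}

The proof, in Appendix~\ref{proof.volume}, is one application of the divergence
theorem. The geometry is classical. The lemma is an integrated form of the
monotonicity of perimeter among nested convex bodies \citep[see][]{S16}, and
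radial vector fields are used in a similar way by, for example,
\citet[Section~2]{FMM16}.

\begin{theorem}[Deterministic upper-bound]
\label{thm.det}
Under \eqref{a.conv}, \eqref{a.lip}, \eqref{a.ker} and \eqref{a.y}, for every
sample $D$ and every test input $X_{n+1}$,
\[
\THK\leq\cV(\Cupp\setminus\Clow)\leq
\frac{2\rho_p\kappa^2\|\Gamma\|_{\op}^{1/2}}{\lambda(n+1)}\,
\det(\Gamma)^{1/2}\,p\,\omega_p\,C_{\cY}(p)^{p-1}.
\]
\end{theorem}

\begin{proof}
The first inequality follows from Lemma~\ref{lm.sandwich}. The map
$y\mapsto\Gamma^{-1/2}y$ divides volumes by $\det(\Gamma)^{1/2}$. By
Lemma~\ref{lm.thin}, it sends $\Cupp\setminus\Clow$ into a shell of width $w$
centred at $\Gamma^{-1/2}\hat f(X_{n+1})$. By \eqref{a.y}, the image also lies
in the ball of radius $C_{\cY}(p)$ centred at $0$. Lemma~\ref{lm.volume} gives
the second inequality.
\end{proof}

For fixed $p$, the thickness is therefore $O(1/(\lambda n))$ for every choice of
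$\lambda$. When $p\geq2$, the bound of \citet{RCLb} yields this rate only if
$1/(\lambda\sqrt n)=O(1)$.

\subsection{Dependence on the output dimension}
\label{sec.dimension}

The remaining hypothesis controls the determinant of $\Gamma$.

\begin{assumption}[Polynomial decay]
For some $\gamma>1$ and $C_\Gamma>0$ that do not depend on $p$, the eigenvalues
$\mu_1\geq\dots\geq\mu_p$ of $\Gamma$ satisfy
\begin{equation}
\mu_j\leq C_\Gamma\,j^{-\gamma},\qquad 1\leq j\leq p.
\tag{EVD}\label{a.evd}
\end{equation}
\end{assumption}

\begin{theorem}[The bound of Razafindrakoto, Celisse and Lacaille]
\label{thm.main}
Assume \eqref{a.conv}, \eqref{a.lip}, \eqref{a.ker}, \eqref{a.y} and
\eqref{a.evd}. Let $\delta\in(0,1)$ and $C_{\cH}\geq0$ be arbitrary. For every
sample and every test input,
\begin{equation}
\label{eq.main}
\THK\leq\frac{\rho_p\kappa^2}{\lambda(n+1)}\,a(p)\,b(p)\,
p^{-\frac{\gamma+1}{2}p},
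\end{equation}
where
\begin{align*}
a(p)&:=2C_\Gamma^{\frac12}\,2^{-\frac\gamma4}\,\pi^{-\frac\gamma4-\frac12}\,
e^{-\frac{\gamma}{24p+2}-\frac1{6p+1}},\\
b(p)&:=p^{\frac12-\frac\gamma4}\,(2\pi C_\Gamma)^{\frac p2}\,
e^{\frac{\gamma+1}2p}\,M_p^{\,p-1},\\
M_p&:=C_{\cY}(p)+\kappa C_{\cH}
+\frac{\rho_p\kappa^2}{\lambda\sqrt n}\,C_\Gamma^{\frac12}
\left[\frac32\frac{\sqrt n}{n+1}
+2^{\frac32}\Bigl(\frac{\gamma}{\gamma-1}\Bigr)^{\frac12}
+\sqrt{2\log\frac1\delta}\,\right].
\end{align*}
Now let $p\to\infty$ with $n,\lambda,\delta$ fixed and $\rho_p,\kappa,C_{\cH}$
bounded. Then $a(p)$ has a finite limit. If moreover $C_{\cY}(p)\leq Cp^t$ for
constants $C$ and $t$ with $2t-1<\gamma$, then
$b(p)\,p^{-\frac{\gamma+1}2p}\to0$.
\end{theorem}

The proof, in Appendix~\ref{proof.main}, inserts $C_{\cY}(p)\leq M_p$ and
Stirling's formula into Theorem~\ref{thm.det}.

This statement contains Theorem~35 of \citet{RCLb}, where $\kappa$, $a$ and $b$
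are written $\kappa^\Gamma$, $a^\Gamma$ and $b^{\Gamma,\gamma}_{\lambda;n;\cH}$.
That theorem asserts \eqref{eq.main} with probability greater than $1-\delta$
under four further assumptions: the loss is bounded below; $\E[\ell(Y,0)]$ is
finite; the risk has a minimizer in $\cH$; and the minimizer of least norm has
norm at most $C_{\cH}$. It leaves implicit how the other parameters behave as
$p\to\infty$. Some restriction like the one above is necessary, since the last
limit fails if, say, $\rho_p=p^{\gamma+1}$.

\subsection{Beyond the output space}
\label{sec.outside}

Along the way, \citet{RCLb} also bound the part of the shell outside $\cY$. That
part does not contribute to the thickness, but it is of interest if one reports
whole ellipsoids. It too can be handled without Rademacher complexities.

\begin{proposition}
\label{prop.outside}
Let $G$ be the set $\Cupp\setminus\Clow$ obtained when $y$ ranges over $\R^p$ in
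Definition~\ref{def.stable}. In addition to the hypotheses of
Theorem~\ref{thm.main}, suppose that the $(X_i,Y_i)$ are independent copies of
$(X,Y)$, that $\E|\ell(Y,0)|<\infty$, and that the risk
$\mathbf R(f):=\E[\ell(Y,f(X))]$ has a minimizer $f_{\cH}$ over $\cH$ with
$\|f_{\cH}\|_{\cH}\leq C_{\cH}$. Then, with probability at least $1-\delta$,
$\cV(G)$ is at most the right-hand side of \eqref{eq.main}.
\end{proposition}

The proof, in Appendix~\ref{proof.outside}, is a leave-one-out argument in the
manner of \citet{BE02}.

\appendix

\section{Concerning the approximation scheme}

This appendix proves the two lemmas of Section~\ref{sec.approx}.

\subsection{Proof of Lemma~\ref{lm.sandwich}}
\label{proof.sandwich}

\begin{proof}
Put $m:=\lambda(n+1)$. Suppose that $J-m\|\cdot\|_{\cH}^2$ is convex and that
$f$ minimizes $J$. For $g\in\cH$ and $\theta\in(0,1)$,
\[
J(f)\leq J((1-\theta)f+\theta g)
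\leq(1-\theta)J(f)+\theta J(g)-m\theta(1-\theta)\|f-g\|_{\cH}^2 .
\]
Subtracting $J(f)$, dividing by $\theta$ and letting $\theta\to0$ gives
$m\|f-g\|_{\cH}^2\leq J(g)-J(f)$. Now let $g$ minimize $J+h$, where $h$ is convex
and $L$-Lipschitz. The same inequality for $J+h$ reads
$m\|f-g\|_{\cH}^2\leq(J+h)(f)-(J+h)(g)$. Their sum is
$2m\|f-g\|_{\cH}^2\leq h(f)-h(g)$, whence
\begin{equation}
\label{eq.perturb}
\|f-g\|_{\cH}\leq\frac{L}{2m}.
\end{equation}

Take $J=F$ and $h(f)=\ell(y,f(X_{n+1}))$. By \eqref{eq.eval} with $A=I_p$, one
may take $L=\rho_p\|K(X_{n+1},X_{n+1})\|_{\op}^{1/2}$. Then \eqref{eq.eval} with
$A=\Gamma^{-1/2}$ and \eqref{eq.perturb} give
\[
|S_y(x,u)-S(x,u)|\leq\|\Gamma^{-1/2}(\hat f_y-\hat f)(x)\|\leq\widehat\tau(x).
\]
So every index counted in the definition of $\Clow$ is counted in that of
$\Cfull$, and every index counted for $\Cfull$ is counted for $\Cupp$.
\end{proof}

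\subsection{Proof of Lemma~\ref{lm.thin}}
\label{proof.thin}

\begin{proof}
By \eqref{a.ker}, $K(x,x)\preceq\kappa^2\Gamma$. Hence
$\|K(x,x)\|_{\op}\leq\kappa^2\|\Gamma\|_{\op}$, and $\tau_i\leq w/4$ for all
$i\leq n+1$. Let $N(\xi):=1+\#\{i\leq n:s_i\geq\xi\}$. For
$y,y'\in\Cupp\setminus\Clow$, the conditions $y\in\Cupp$ and $y'\notin\Clow$
give
\[
N(s(y)-w/2)>\alpha(n+1)\geq N(s(y')+w/2).
\]
As $N$ is non-increasing, $s(y)<s(y')+w$. Take for $r$ the infimum of $s$ over
$\Cupp\setminus\Clow$, or $r=0$ if this set is empty.
\end{proof}

\section{Concerning the upper-bounds on the thickness}

This appendix completes the proofs of Theorems~\ref{thm.det}
and~\ref{thm.main}.

\subsection{Proof of Lemma~\ref{lm.volume}}
\label{proof.volume}

\begin{proof}
After a translation, $c=0$. Let $\psi:\R\to[0,1]$ be continuous with compact
support in $(r,r+w)$, and set
\[
\varphi(\xi):=\int_0^\xi\psi,\qquad
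\Phi(z):=\varphi(\|z\|)\frac{z}{\|z\|},\qquad \Phi(0):=0.
\]
The field $\Phi$ vanishes near $0$, so it is $C^1$ on $\R^p$. Since
$0\leq\varphi\leq w$, it satisfies $\|\Phi\|\leq w$ and
\[
\operatorname{div}\Phi(z)=\psi(\|z\|)+(p-1)\frac{\varphi(\|z\|)}{\|z\|}
\geq\psi(\|z\|).
\]
The sphere $\partial B$ has area $p\,\omega_pR^{p-1}$. With $\nu$ its outer unit
normal, the divergence theorem (for $p=1$, the fundamental theorem of calculus)
gives
\[
\int_B\psi(\|z\|)\,dz\leq\int_B\operatorname{div}\Phi
=\int_{\partial B}\langle\Phi,\nu\rangle\leq w\,p\,\omega_pR^{p-1}.
\]
Let $\psi$ increase to the indicator of $(r,r+w)$. The claim follows by monotone
convergence, because spheres have zero volume.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}
\label{proof.main}

\begin{proof}
\emph{Upper-bound.}
For real $x>0$, Stirling's series gives
$x!\geq\sqrt{2\pi x}\,(x/e)^x\exp(\frac1{12x}-\frac1{360x^3})$
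\citep[Section~5.11(ii)]{NIST}. For $x\geq\frac12$ one has $30x^2\geq12x+1$, so
the exponent is at least $\frac1{12x+1}$. Using \eqref{a.evd}, and taking $x=p$
and then $x=p/2$, we get
\begin{align*}
\det(\Gamma)^{\frac12}\leq C_\Gamma^{\frac p2}(p!)^{-\frac\gamma2}
&\leq(2\pi p)^{-\frac\gamma4}\,e^{-\frac\gamma{24p+2}}\,
C_\Gamma^{\frac p2}\,(e/p)^{\frac{\gamma p}2},\\
\omega_p&\leq(\pi p)^{-\frac12}\,e^{-\frac1{6p+1}}\,(2\pi e/p)^{\frac p2}.
\end{align*}
Multiplying these bounds and using $\|\Gamma\|_{\op}\leq C_\Gamma$ yields
\begin{equation}
\label{eq.constants}
w\det(\Gamma)^{\frac12}\,p\,\omega_p\,M_p^{\,p-1}
\leq\frac{\rho_p\kappa^2}{\lambda(n+1)}\,a(p)\,b(p)\,p^{-\frac{\gamma+1}2p}.
\end{equation}
Since $C_{\cY}(p)\leq M_p$, Theorem~\ref{thm.det} now gives \eqref{eq.main}.

\medskip\noindent
\emph{Limits.}
The exponential factor in $a(p)$ tends to $1$, so $a(p)$ converges. With
$q_p:=(2\pi C_\Gamma)^{1/2}(e/p)^{(\gamma+1)/2}$,
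\[
b(p)\,p^{-\frac{\gamma+1}2p}=p^{\frac12-\frac\gamma4}\,q_p\,(q_pM_p)^{p-1}.
\]
Here $p^{\frac12-\frac\gamma4}q_p\to0$. Also $q_pM_p\to0$, because
$M_p=O(1+p^t)$ and $t<(\gamma+1)/2$. Hence the product tends to $0$.
\end{proof}

\section{Concerning the shell beyond the output space}
\label{proof.outside}

\begin{proof}[Proof of Proposition~\ref{prop.outside}]
\emph{Reduction to the norm of the predictor.}
The proof of Lemma~\ref{lm.thin} does not use $y\in\cY$, so $\Gamma^{-1/2}G$
lies in a shell of width $w$. If $y\in G$, then
$N(s(y)-w/2)>\alpha(n+1)\geq1$, so $s(y)\leq\max_is_i+w/2$. By \eqref{a.y},
\eqref{a.ker} and \eqref{eq.eval}, the set $\Gamma^{-1/2}G$ thus lies in a ball
of radius
\[
R:=C_{\cY}(p)+\kappa\|\hat f\|_{\cH}+w/2.
\]
By Lemma~\ref{lm.volume} and \eqref{eq.constants}, it suffices to show that
$R\leq M_p$ with probability at least $1-\delta$.

\medskip\noindent
\emph{Expectation.}
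Keep $m=\lambda(n+1)$. Each loss term of $F$ is $L$-Lipschitz on $\cH$, with
$L:=\rho_p\kappa C_\Gamma^{1/2}$. Applying \eqref{eq.perturb} to
$J=m\|\cdot\|_{\cH}^2$ gives $\|\hat f\|_{\cH}\leq nL/(2m)$, so the expectations
below are finite. Let $\hat f^{-i}$ minimize $F$ with its $i$th loss term
deleted. It is independent of $(X_i,Y_i)$, and
$\|\hat f-\hat f^{-i}\|_{\cH}\leq L/(2m)$ by \eqref{eq.perturb}. Therefore
\[
\E[\ell(Y_i,\hat f(X_i))]\geq\E[\mathbf R(\hat f^{-i})]-\frac{L^2}{2m}
\geq\mathbf R(f_{\cH})-\frac{L^2}{2m}.
\]
Taking expectations in $F(\hat f)\leq F(f_{\cH})$ then gives
$\E\|\hat f\|_{\cH}^2\leq C_{\cH}^2+nL^2/(2m^2)$, and so
$\E\|\hat f\|_{\cH}\leq C_{\cH}+L/(\lambda\sqrt n)$.

\medskip\noindent
\emph{Deviation.}
We use the inequality of \citet{McD89}: if a function of $n$ independent
variables moves by at most $\beta$ when any one of them is changed, then it
exceeds its mean by more than $\beta\sqrt{(n/2)\log(1/\delta)}$ with probability
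at most $\delta$. Changing $(X_i,Y_i)$ leaves $\hat f^{-i}$ fixed, so this
applies to $\|\hat f\|_{\cH}$ with $\beta=L/m$. Since $w/2\leq\kappa L/m$, with
probability at least $1-\delta$,
\[
R\leq C_{\cY}(p)+\kappa C_{\cH}+\frac{\kappa L}{\lambda\sqrt n}
\left[\frac{\sqrt n}{n+1}+1+\sqrt{\frac12\log\frac1\delta}\,\right]\leq M_p.
\qedhere
\]
\end{proof}

\end{document}
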